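# Exact Conditions for the Almost Sure Convergence of Stochastic Relaxed Inertial Forward-Backward-Forward Splitting in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed inertial stochastic forward-backward-forward method (RISFBF) of Cui, Shanbhag, Staudigl and Vuong for the inclusion $0\in V(x)+T(x)$. Here $T$ is maximally monotone, and $V$ is monotone, Lipschitz continuous and accessed by sampling. Their convergence theorem requires bounded variance and batch sizes with $\sum_k1/m_k<\infty$. We replace these requirements by a necessary and sufficient condition. Let the step sizes $\lambda_k$ and relaxations $\rho_k$ lie in the usual stability region of the deterministic method, and let the oracle have moments of order $q\in(1,2]$. Then the iterates converge weakly almost surely to a solution, on every problem, if and only if
$$\sum_k\rho_k\lambda_k^2=\infty\qquad\text{and}\qquad\sum_k\frac{\rho_k\lambda_k^q}{m_k^{q-1}}<\infty .$$
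Thus the batches must be unbounded, but they may grow arbitrarily slowly. The variance may be infinite, and the Lipschitz constant need not be known. We also find the exact condition for $T=0$, where one sample per oracle call is enough. For $q=2$ and monotone schedules, additive Gaussian noise already forces these conditions.

## 1 Introduction

### 1.1 Problem formulation and motivation

Optimality and equilibrium conditions often split into a part with a tractable resolvent and a part that can only be evaluated. We work with the following standard model.

**Problem 1.** Let $\mathsf H$ be a real separable Hilbert space. Let $T:\mathsf H\to2^{\mathsf H}$ be maximally monotone, and let $V:\mathsf H\to\mathsf H$ be monotone and $L$-Lipschitz, with $L>0$. Find $x\in\mathsf H$ with
$$0\in F(x):=V(x)+T(x).\tag{MI}$$

**Assumption 1.** The solution set $\mathsf S:=F^{-1}(0)$ is nonempty.

The operator $V$ is known only through unbiased samples $\hat V(x,\xi)$. Cui, Shanbhag, Staudigl and Vuong [11, Theorem 4.1] proved that a relaxed inertial version of Tseng's method converges weakly almost surely in this setting. They assume a uniformly bounded variance, step sizes converging to a point of $(0,1/(4L))$, and batch sizes with $\sum_k1/m_k<\infty$. In their conclusion they single out the cost of the batches and the need to know $L$ as the main limitations. This paper determines how much sampling their method actually requires.

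### 1.2 Motivating examples

**Example 1.1 (Penalized regression).** In least squares with a convex penalty, $\hat V(x,\xi)=a(a^\top x-b)$ with $\xi=(a,b)$. The oracle error grows linearly in $x$, and its variance may be infinite if $a$ has no fourth moment. Our results apply as soon as $(a,b)$ has a finite moment of some order greater than two.

**Example 1.2 (Constrained equilibria).** If $T$ is the normal cone $N_{\mathsf C}$ of a closed convex set, then (MI) is a variational inequality. The sampling error passes through the projection onto $\mathsf C$, which turns unbiased noise into a systematic drift. We will see that this drift is the reason the batches have to grow.

### 1.3 Contributions

We analyze the method of [11] without modification:
$$
\begin{aligned}
Z_k&=X_k+\alpha_k(X_k-X_{k-1}),\\
Y_k&=J_{\lambda_kT}(Z_k-\lambda_kA_k),\\
X_{k+1}&=(1-\rho_k)Z_k+\rho_k\big[Y_k+\lambda_k(A_k-B_k)\big].
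\end{aligned}\tag{RISFBF}
$$
Here $A_k$ and $B_k$ are averages of $m_k$ fresh samples of $\hat V$, taken at $Z_k$ and at $Y_k$ respectively.

(i) *An exact condition for inclusions.* Theorem 4.1 characterizes almost sure weak convergence by the two series in the abstract. It contains [11, Theorem 4.1]. It also allows infinite variance, noise that grows with the state, vanishing steps and relaxations, and parameter sequences that are neither monotone nor convergent.

(ii) *An exact condition for equations.* For $T=0$ the scheme is an inertial extragradient method with two step sizes. Theorem 4.2 characterizes its convergence by three series. For every $q>1$ these can be satisfied with $m_k\equiv1$.

(iii) *The threshold for the batch sizes.* RISFBF can be tuned to solve all instances of Problem 1 if and only if $\sup_km_k=\infty$. With bounded batches, every admissible tuning fails on a problem with additive Gaussian noise. It also fails on a variational inequality with a unique solution.

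(iv) *Schedules free of problem constants.* Under finite variance, $\lambda_k=k^{-1/2}$ and $m_k=\lceil\log^2k\rceil$ work for every $L$. The same schedule works when $V$ is only Hölder continuous.

### 1.4 Related research

**Inertia and relaxation.** The forward-backward-forward method is due to Tseng [24]. Attouch and Cabot [3] studied the interplay of inertia and relaxation in proximal methods. Boţ, Sedlmayer and Vuong [5] carried it over to Tseng's method, and the stability region in Assumption 2 comes from their work.

**Stochastic approximation with growing batches.** Vũ [25] proved almost sure convergence of Tseng's method when the root mean square errors are summable. Iusem et al. [15] and Boţ et al. [6] use $\sum_k1/m_k<\infty$ for finite-dimensional pseudomonotone variational inequalities. In Hilbert spaces, Nguyen and Vinh [19] allow steps in any compact subset of $(0,1/L)$, but need summable variances unless an operator is uniformly monotone. The mini-batch analysis of Alacaoglu and Kim [2] allows growing variance and some nonmonotonicity, with batches of order $k\log k$. These are all sufficient conditions under finite variance.

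**Fixed batches.** The closest result to Theorem 4.2 is due to Hsieh, Iutzeler, Malick and Mertikopoulos [14]. For $q=2$, in finite dimension and without inertia, they proved that the three series conditions are sufficient, under an assumption weaker than monotonicity. For monotone operators we add necessity, infinite dimension, inertia and $q<2$.

Pethick et al. [20] observed numerically that projected methods with two step sizes stall away from the solution. They repaired this with a correction that needs a two-point oracle which is Lipschitz in mean. Yoon and Loizou [26] proved divergence when both calls share one sample, which is a different mechanism from ours.

**Regularized methods.** Tikhonov and anchoring terms permit single samples in constrained problems [17, 18]. Recursive regularization gives nearly optimal residual complexity [1, 9, 16]. Those algorithms differ from RISFBF, so our negative results do not apply to them. We make no claim about rates.

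**Outline.** Sections 2 and 3 fix the notation and the assumptions. Section 4 states and proves the main results, and Section 5 applies them to concrete schedules. Section 6 concludes, and Appendix A collects the probabilistic tools.

## 2 Preliminaries

We write $J_A=(\mathrm{Id}+A)^{-1}$ and use standard facts from [4]. The operator $F$ is maximally monotone, so its graph is sequentially closed in the weak-strong topology. If $A$ is maximally monotone, both $J_A$ and $\mathrm{Id}-J_A$ are nonexpansive. The letter $C$ denotes a deterministic constant that is independent of $k$ and may change from line to line.

For $\varepsilon\ge0$, the enlargement $F^\varepsilon$ of [7] is defined by
$$u\in F^\varepsilon(y)\iff\langle u-v,y-x\rangle\ge-\varepsilon\quad\text{for all }(x,v)\in\operatorname{gr}F .$$
Our merit function, and the one used in [11], are
$$r(x):=\|x-J_Fx\|,\qquad \mathsf{res}_\lambda(x):=\|x-J_{\lambda T}(x-\lambda V(x))\|.$$

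**Lemma 2.1.** The function $r$ is $1$-Lipschitz and vanishes exactly on $\mathsf S$. Moreover:

(a) if $u\in F^\varepsilon(y)$, then $r(y)\le\|u\|+\sqrt\varepsilon$;

(b) if $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x\in\mathsf S$;

(c) $\mathsf{res}_\lambda(y)\le(2+\lambda+\lambda L)\,r(y)$ for all $y\in\mathsf H$ and $\lambda>0$.

*Proof.* The first sentence and (b) follow from the facts recalled above. Put $x=J_Fy$ and $v=y-x\in F(x)$. In (a) we have $\langle u-v,v\rangle\ge-\varepsilon$. Hence $\|v\|^2\le\|u\|\|v\|+\varepsilon$, which gives the claim. For (c), note that $x=J_{\lambda T}(x+\lambda v-\lambda V(x))$. Therefore
$$\mathsf{res}_\lambda(y)\le\|v\|+\|x+\lambda v-\lambda V(x)-y+\lambda V(y)\|\le(2+\lambda+\lambda L)\|v\|.\qquad\blacksquare$$

## 3 Algorithm

Fix $\bar\alpha\in(0,1)$ and set
$$\Gamma:=\frac{2\bar\alpha^2-\bar\alpha+1}{(1-\bar\alpha)^2}.$$

**Assumption 2 (Admissible parameters).** The sequences $\alpha_k\in[0,\bar\alpha]$, $\lambda_k>0$, $\rho_k>0$ and $m_k\in\{1,2,\dots\}$ are deterministic. With $\kappa_k:=L\lambda_k$, they satisfy
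$$\limsup_k\kappa_k<1,\qquad\limsup_k\Gamma\rho_k(1+\kappa_k)<2.\tag{3.1}$$

In particular, $(\lambda_k)$ and $(\rho_k)$ are bounded. We use this throughout without comment.

### 3.1 Equivalent form of RISFBF

Let $U_k:=A_k-V(Z_k)$ and $W_k:=B_k-V(Y_k)$. For $a\in\mathsf H$ define
$$
\begin{aligned}
\mathcal Y_k(a)&:=J_{\lambda_kT}\big(Z_k-\lambda_kV(Z_k)-\lambda_ka\big),\\
\mathcal G_k(a)&:=\lambda_k^{-1}\big(Z_k-\mathcal Y_k(a)\big)-V(Z_k)-a+V(\mathcal Y_k(a)).
\end{aligned}
$$
Then $\mathcal G_k(a)\in F(\mathcal Y_k(a))$, and the method reads
$$Y_k=\mathcal Y_k(U_k),\qquad X_{k+1}=Z_k-\rho_k\lambda_k\big(\mathcal G_k(U_k)+W_k\big).\tag{3.2}$$
The map $\mathcal Y_k$ is $\lambda_k$-Lipschitz. Since $\mathrm{Id}-J_{\lambda_kT}$ is nonexpansive, and vanishes when $T=0$, the map $\mathcal G_k$ is $\ell_k$-Lipschitz with
$$\ell_k:=1+L\lambda_k\ \text{ in general},\qquad\ell_k:=L\lambda_k\ \text{ if }T=0.$$
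This is the only place where the two cases differ in the convergence proof.

To absorb the inertia we use the weights of Attouch and Cabot [3],
$$c_k:=1+\sum_{j>k}\alpha_{k+1}\cdots\alpha_j\qquad(k\ge0).$$
They satisfy $c_{k-1}=1+\alpha_kc_k$ and $1\le c_k\le\bar c:=1/(1-\bar\alpha)$. As is customary for heavy-ball methods (see, e.g., [12]), we pass to a shifted sequence. Put
$$d_k:=X_k-X_{k-1},\qquad P_k:=X_k+(c_{k-1}-1)d_k,\qquad\beta:=\bar\alpha^2\bar c .$$
Since $P_{k+1}=X_k+c_kd_{k+1}$ and $P_k-Z_k=\alpha_k(c_k-1)d_k$, we have
$$d_{k+1}=\alpha_kd_k+(X_{k+1}-Z_k),\qquad P_{k+1}=P_k+c_k(X_{k+1}-Z_k),\qquad\|P_k-Z_k\|\le\beta\|d_k\|.\tag{3.3}$$
Convexity of the squared norm gives, for every $g\in\mathsf H$,
$$\|\alpha_kd_k-g\|^2\le\alpha_k\|d_k\|^2+\bar c\|g\|^2.\tag{3.4}$$
Taking $g=Z_k-X_{k+1}$ and summing yields
$$\sum_{k\le K}\|d_k\|^2\le\bar c\|d_1\|^2+\bar c^2\sum_{k<K}\|X_{k+1}-Z_k\|^2.\tag{3.5}$$

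### 3.2 Assumptions on the stochastic oracle

Fix $q\in(1,2]$. All samples are i.i.d. and independent of $X_0,X_1\in L^q(\mathbb P;\mathsf H)$.

**Assumption 3 (Oracle noise).** The map $\hat V$ is jointly measurable. There is $\sigma>0$ such that, for all $x\in\mathsf H$,
$$\mathbb E\hat V(x,\xi)=V(x),\qquad\mathbb E\|\hat V(x,\xi)-V(x)\|^q\le\sigma^q(1+\|x\|)^q .$$

Let $\mathcal F_k$ be generated by $X_0$, $X_1$ and the samples drawn before iteration $k$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$, realized by integrating over the fresh samples with the past frozen. Set
$$R_k:=1+\|Z_k\|,\qquad w_k:=\rho_k\lambda_k^2,\qquad\mu_k:=\lambda_k^qm_k^{1-q}.$$

**Lemma 3.1 (Moments of the errors).** We have $\mathbb E_kU_k=\mathbb E_kW_k=0$ and
$$\mathbb E_k\|\lambda_kU_k\|^q+\mathbb E_k\|\lambda_kW_k\|^q\le C\mu_kR_k^q .$$
Moreover, every $X_k$ belongs to $L^q$.

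*Proof.* By Lemma A.1(b), the mean of $m$ independent errors at $x$ has $q$-th moment at most $6\sigma^qm^{1-q}(1+\|x\|)^q$. This gives the bound for $U_k$.

Each $p\in\mathsf S$ satisfies $p=J_{\lambda_kT}(p-\lambda_kV(p))$, so
$$\|Y_k-p\|\le(1+L\lambda_k)\|Z_k-p\|+\|\lambda_kU_k\|.$$
Hence $\mathbb E_k(1+\|Y_k\|)^q\le CR_k^q$. Conditioning on the first batch of iteration $k$ now gives the claims for $W_k$. Integrability follows by induction on $k$. $\blacksquare$

## 4 Analysis

Section 4.1 states the two characterizations and proves sufficiency. Section 4.2 proves necessity. Section 4.3 shows that the obstruction persists under Gaussian noise, and also when the solution is unique. Assumption 2 is in force throughout.

### 4.1 Asymptotic convergence

**Theorem 4.1 (Exact condition for inclusions).** Suppose that
$$\sum_k\rho_k\lambda_k^2=\infty,\qquad\sum_k\frac{\rho_k\lambda_k^q}{m_k^{q-1}}<\infty.\tag{4.1}$$
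Then, on every instance of Problem 1 satisfying Assumptions 1 and 3:

(i) $r(X_k)\to0$ and $r(Z_k)\to0$, almost surely and in $L^q$;

(ii) $(X_k)$ converges weakly almost surely to an $\mathsf S$-valued random variable;

(iii) $\sum_k\|X_k-X_{k-1}\|^2<\infty$ almost surely, and $\mathbb E\sup_k\|X_k\|^q<\infty$.

Conversely, suppose that (4.1) fails. Then there are such an instance in $\mathbb R^2$ and starting points for which, almost surely, $(X_k)$ does not converge to a solution. In this instance $V$ is linear, $T$ is the normal cone of a polyhedron, and the oracle errors have uniformly bounded $q$-th moments.

**Theorem 4.2 (Exact condition for equations).** Suppose that
$$\sum_k\rho_k\lambda_k^2=\infty,\qquad\sum_k\frac{\rho_k\lambda_k^{q+1}}{m_k^{q-1}}<\infty,\qquad\sum_k\frac{\rho_k^q\lambda_k^q}{m_k^{q-1}}<\infty.\tag{4.2}$$
Then (i)–(iii) hold on every instance with $T=0$ satisfying Assumptions 1 and 3.

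Conversely, if (4.2) fails, there are such an instance in $\mathbb R^2$ and starting points for which, almost surely, $(X_k)$ does not converge to a solution. Its oracle errors have uniformly bounded $q$-th moments.

**Remark 4.1.** In [11, Theorem 4.1] we have $q=2$, the sequences $(\lambda_k)$ and $(\rho_k)$ have positive limits, and $\Gamma\rho_k(1+L\lambda_k)$ tends to a number below $5/4$. So Assumption 2 holds, and (4.1) reduces to $\sum_k1/m_k<\infty$. The conclusions of that theorem follow from (i)–(iii) and Lemma 2.1(c), because the weights in its velocity estimate are bounded.

We prove both sufficiency statements together, in five lemmas. Put
$$n_k:=(\ell_k\rho_k+\rho_k^q)\mu_k .$$
In either case we have $\sum_kw_k=\infty$ and $\sum_kn_k<\infty$.

The first lemma shows that the conditional mean of one iteration is a relaxed hybrid proximal extragradient step in the sense of Solodov and Svaiter [23], up to summable errors. The averaging argument behind (4.4) is the transportation formula of [8].

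**Lemma 4.3 (Mean step).** There are $\mathcal F_k$-measurable $y_k,u_k,b_k\in\mathsf H$ and $\varepsilon_k,\delta_k\ge0$, and an $\mathcal F_{k+1}$-measurable $\zeta_k$ with $\mathbb E_k\zeta_k=0$, such that
$$X_{k+1}=Z_k-\rho_k\lambda_ku_k+b_k+\zeta_k,\tag{4.3}$$
$$u_k\in F^{\varepsilon_k}(y_k),\qquad\|\lambda_ku_k-(Z_k-y_k)\|\le\kappa_k\|Z_k-y_k\|+\delta_k,\tag{4.4}$$
$$\rho_k\lambda_k\varepsilon_k+\rho_k\delta_k^2\le Cn_kR_k^2,\qquad\|b_k\|\le Cn_kR_k,\qquad\mathbb E_k\|\zeta_k\|^q\le Cn_kR_k^q.\tag{4.5}$$

*Proof.* Let $\tilde U:=U_k\mathbf 1\{\|\lambda_kU_k\|\le R_k\}$. Lemma 3.1 gives
$$\mathbb E_k\|\lambda_k\tilde U\|^2\le C\mu_kR_k^2,\qquad\mathbb E_k\|\lambda_k(U_k-\tilde U)\|\le C\mu_kR_k.\tag{4.6}$$
Write $\tilde Y=\mathcal Y_k(\tilde U)$ and $\tilde G=\mathcal G_k(\tilde U)$, and define
$$y_k:=\mathbb E_k\tilde Y,\qquad u_k:=\mathbb E_k\tilde G,\qquad\varepsilon_k:=\ell_k\lambda_k\mathbb E_k\|\tilde U\|^2 .$$
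A variance is at most the mean squared distance to any fixed point. Comparing with $\mathcal Y_k(0)$ and $\mathcal G_k(0)$, we get
$$\mathbb E_k\|\tilde Y-y_k\|^2\le\lambda_k^2\mathbb E_k\|\tilde U\|^2,\qquad\mathbb E_k\|\tilde G-u_k\|^2\le\ell_k^2\mathbb E_k\|\tilde U\|^2 .$$
For every $(x,v)\in\operatorname{gr}F$, monotonicity gives
$$0\le\mathbb E_k\langle\tilde G-v,\tilde Y-x\rangle=\langle u_k-v,y_k-x\rangle+\mathbb E_k\langle\tilde G-u_k,\tilde Y-y_k\rangle .$$
The last term is at most $\varepsilon_k$ by the Cauchy–Schwarz inequality. So $u_k\in F^{\varepsilon_k}(y_k)$. By (4.6), $\rho_k\lambda_k\varepsilon_k\le C\ell_k\rho_k\mu_kR_k^2$.

Next, the definition of $\mathcal G_k$ gives
$$\lambda_ku_k-(Z_k-y_k)=\lambda_k\mathbb E_k[V(\tilde Y)-V(Z_k)]-\lambda_k\mathbb E_k\tilde U .$$
Since $\mathbb E_kU_k=0$, the inequality in (4.4) holds with
$$\delta_k:=L\lambda_k\big(\mathbb E_k\|\lambda_k\tilde U\|^2\big)^{1/2}+\mathbb E_k\|\lambda_k(U_k-\tilde U)\|.$$
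By (4.6), $\delta_k^2\le C(\lambda_k^2+\mu_k)\mu_kR_k^2$. Since $\lambda_k^2+\mu_k\le C\lambda_k\le C\ell_k$, the first bound in (4.5) follows.

Finally, by (3.2), identity (4.3) holds with
$$b_k:=-\rho_k\lambda_k\mathbb E_k[\mathcal G_k(U_k)-\tilde G],\qquad\zeta_k:=-\rho_k\lambda_k\big(\mathcal G_k(U_k)-\mathbb E_k\mathcal G_k(U_k)+W_k\big).$$
Because $\mathcal G_k$ is $\ell_k$-Lipschitz, (4.6) gives $\|b_k\|\le C\ell_k\rho_k\mu_kR_k$. For the same reason, Lemma 3.1 gives $\mathbb E_k\|\zeta_k\|^q\le C\rho_k^q\mu_kR_k^q$. $\blacksquare$

Fix $p\in\mathsf S$. In the Hilbert space $\mathbb R\times\mathsf H\times\mathsf H$ define, for $g\in\mathsf H$,
$$s_k:=\big(1,\ P_k-p,\ \sqrt{\beta c_{k-1}}\,d_k\big),\qquad s_k[g]:=\big(1,\ P_k-p-c_kg,\ \sqrt{\beta c_k}\,(\alpha_kd_k-g)\big).$$
Our energy is $Q_k:=\|s_k\|^2$. By (3.3),
$$s_{k+1}=s_k[Z_k-X_{k+1}],\qquad\|X_k\|+R_k\le C\|s_k\|.$$

**Lemma 4.4.** For all $k\ge1$ and $g\in\mathsf H$,
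$$\|s_k[g]\|^2\le Q_k-c_k\big(2\langle g,Z_k-p\rangle-\Gamma\|g\|^2\big).$$

*Proof.* By (3.3), $2c_k|\langle g,P_k-Z_k\rangle|\le\beta\|d_k\|^2+\beta c_k^2\|g\|^2$. Hence
$$\|P_k-p-c_kg\|^2\le\|P_k-p\|^2-2c_k\langle g,Z_k-p\rangle+\beta\|d_k\|^2+(1+\beta)\bar cc_k\|g\|^2 .$$
By (3.4) and $\alpha_kc_k=c_{k-1}-1$,
$$\beta c_k\|\alpha_kd_k-g\|^2\le\beta(c_{k-1}-1)\|d_k\|^2+\beta\bar cc_k\|g\|^2 .$$
Add the two inequalities and use $(1+2\beta)\bar c=\Gamma$. $\blacksquare$

Let $\Lambda_kz:=(0,c_kz,\sqrt{\beta c_k}\,z)$. These linear maps are uniformly bounded. Put
$$\bar s_k:=s_k[\rho_k\lambda_ku_k]+\Lambda_kb_k,\qquad\theta_k:=w_k\|u_k\|^2+\rho_k\|Z_k-y_k\|^2 .$$
The vector $\bar s_k$ is $\mathcal F_k$-measurable.

**Lemma 4.5 (Fundamental recursion).** There are deterministic $\eta>0$ and $k_0$ such that, for $k\ge k_0$,
$$s_{k+1}=\bar s_k+\Lambda_k\zeta_k,\qquad\|\bar s_k\|^2\le(1+Cn_k)Q_k-\eta\theta_k .$$

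*Proof.* The identity restates (4.3). Let $k$ be large and put $D=Z_k-y_k$. By (4.4), there is $a\in\mathsf H$ with
$$\|a-D\|\le\kappa_k\|D\|,\qquad\|\lambda_ku_k-a\|\le\delta_k .$$
Then $(1-\kappa_k)\|D\|\le\|a\|\le(1+\kappa_k)\|D\|$, and
$$2\langle a,D\rangle\ge\|a\|^2+(1-\kappa_k^2)\|D\|^2\ge\frac2{1+\kappa_k}\|a\|^2 .$$
By (3.1) and Young's inequality, there is $\eta>0$ such that, for large $k$,
$$
\begin{aligned}
2\langle\lambda_ku_k,D\rangle-\Gamma\rho_k\|\lambda_ku_k\|^2
&\ge\Big(\frac2{1+\kappa_k}-\Gamma\rho_k\Big)\|a\|^2-C\delta_k\|a\|-C\delta_k^2\\
&\ge\eta\big(\|\lambda_ku_k\|^2+\|D\|^2\big)-C\delta_k^2 .
\end{aligned}
$$
Since $(p,0)\in\operatorname{gr}F$, we also have $\langle u_k,y_k-p\rangle\ge-\varepsilon_k$. Lemma 4.4 and (4.5) now give
$$\|s_k[\rho_k\lambda_ku_k]\|^2\le Q_k-\eta\theta_k+C(\rho_k\lambda_k\varepsilon_k+\rho_k\delta_k^2)\le(1+Cn_k)Q_k-\eta\theta_k .$$
As $\|\Lambda_kb_k\|\le Cn_k\|s_k\|$, adding $\Lambda_kb_k$ raises the squared norm by at most $Cn_kQ_k$. $\blacksquare$

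**Lemma 4.6 (Stability).** We have $\mathbb E\sup_k\|s_k\|^q<\infty$ and $\sum_k\mathbb E\|\zeta_k\|^q<\infty$. Almost surely, $\|X_k-p\|$ converges and
$$\sum_k\Big(\theta_k+\|d_k\|^2+\rho_k\lambda_k\varepsilon_k+\|b_k\|+\|\zeta_k\|^2+w_k\,r(P_k)^2\Big)<\infty.\tag{4.7}$$

*Proof.* By Lemmas 4.5 and A.1(a), for $k\ge k_0$,
$$\|s_{k+1}\|^q\le(1+Cn_k)\|s_k\|^q+D_k+C\|\zeta_k\|^q,\tag{4.8}$$
where $D_k:=q\|\bar s_k\|^{q-2}\langle\bar s_k,\Lambda_k\zeta_k\rangle$. We have $|D_k|\le C\|s_k\|^{q-1}\|\zeta_k\|$, so the $D_k$ are integrable martingale differences.

Taking expectations and using (4.5) gives $\mathbb E\|s_{k+1}\|^q\le(1+Cn_k)\mathbb E\|s_k\|^q$. Hence $\sup_k\mathbb E\|s_k\|^q<\infty$, and then $\sum_k\mathbb E\|\zeta_k\|^q<\infty$.

Let $M_K:=\max_{k_0\le k\le K}\|s_k\|$. Sum (4.8), and apply Davis's inequality, the bound $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^q}$ and Hölder's inequality:
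$$\mathbb EM_K^q\le C+C\,\mathbb E\Big[M_K^{q-1}\Big(\sum_k\|\zeta_k\|^q\Big)^{1/q}\Big]\le C+C(\mathbb EM_K^q)^{1-1/q}.$$
The left side is finite, so it is bounded uniformly in $K$. This proves the moment bounds. Together with (4.5), they show that $\rho_k\lambda_k\varepsilon_k$, $\|b_k\|$ and $\|\zeta_k\|^2$ are summable almost surely.

Lemma 4.5 also gives
$$Q_{k+1}+\eta\theta_k\le Q_k+\big[Cn_kQ_k+2\langle\Lambda_k^*\bar s_k,\zeta_k\rangle+C\|\zeta_k\|^2\big].$$
The bracketed terms form an almost surely convergent series, by the above and Lemma A.1(c). Since $Q_k\ge0$, it follows that $Q_k$ converges and $\sum_k\theta_k<\infty$.

Now (4.3) gives $\sum_k\|X_{k+1}-Z_k\|^2<\infty$, and (3.5) gives $\sum_k\|d_k\|^2<\infty$. Thus $\|X_k-p\|$ converges. Finally, Lemma 2.1(a) yields
$$r(P_k)\le\beta\|d_k\|+\|Z_k-y_k\|+\|u_k\|+\sqrt{\varepsilon_k}.$$
Squaring and multiplying by $w_k$ shows that $\sum_kw_kr(P_k)^2<\infty$. $\blacksquare$

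Since $\sum_kw_k=\infty$, (4.7) gives $\liminf_kr(P_k)=0$. In finite dimension this would finish the proof, but in a Hilbert space we need the full limit. Lipschitz continuity of $r$ does not supply it, because a step has length of order $\rho_k\lambda_k$, which is much larger than $w_k$ when $\lambda_k\to0$.

We instead compare $(P_k)$ with an exact proximal point sequence that is restarted whenever the residual is small. Comparisons with proximal trajectories are classical for deterministic evolution equations; see [21].

**Lemma 4.7 (Restarted comparison).** Almost surely, $r(P_k)\to0$.

*Proof.* Fix $\gamma>0$ and let $h_k:=c_k\rho_k\lambda_k$. Call $k$ a *restart time* if $r(P_k)\le\gamma$. Almost surely there are infinitely many restart times. Define recursively
$$x_k:=\begin{cases}J_F(P_k)&\text{if }k=1\text{ or }k\text{ is a restart time},\\ x_{k-1}^+&\text{otherwise},\end{cases}\qquad x_k^+:=J_{h_kF}(x_k).$$
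Put $v_k:=(x_k-x_k^+)/h_k\in F(x_k^+)$ and $\Delta_k:=P_k-x_k$. The vector $\Delta_k$ is $\mathcal F_k$-measurable. The sequence $(\Delta_k)$ is almost surely bounded, since $\|x_k-p\|\le\max_{j\le k}\|P_j-p\|$.

If $v\in F(x_k)$, monotonicity gives $\langle v-v_k,v_k\rangle\ge0$, so $\|v_k\|\le\|v\|$. Let $k$ be at least the first restart time, and let $j=j(k)$ be the last restart time with $j\le k$. Starting from $P_j-x_j\in F(x_j)$, induction and Lemma 2.1(a) give
$$\|v_k\|\le r(P_j)\le r(P_k),\qquad r(x_k)\le r(P_j)\le\gamma.\tag{4.9}$$
Here $r(P_j)\le r(P_k)$ holds because either $k=j$ or $r(P_k)>\gamma$.

By (3.3) and (4.3),
$$P_{k+1}-x_k^+=\Delta_k-h_k(u_k-v_k)+c_k(b_k+\zeta_k).$$
Write $\Delta_k=(P_k-y_k)+(y_k-x_k^+)-h_kv_k$. Since $u_k\in F^{\varepsilon_k}(y_k)$,
$$-\langle u_k-v_k,\Delta_k\rangle\le\varepsilon_k+\|u_k-v_k\|\big(\|P_k-y_k\|+h_k\|v_k\|\big).$$
We also have $h_k^2\le Cw_k$ and
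$$2h_k\|u_k-v_k\|\|P_k-y_k\|\le\bar c\big(w_k\|u_k-v_k\|^2+\rho_k\|P_k-y_k\|^2\big).$$
Expanding the square and using (3.3) and (4.9), we obtain $\|P_{k+1}-x_k^+\|^2\le\|\Delta_k\|^2+\chi_k$, where
$$\chi_k:=2c_k\langle b_k+\zeta_k,\Delta_k\rangle+C\Big(\rho_k\lambda_k\varepsilon_k+\theta_k+\|d_k\|^2+w_kr(P_k)^2+\|b_k+\zeta_k\|^2\Big).$$
The series $\sum_k\chi_k$ converges almost surely, by (4.7) and Lemma A.1(c).

There is no restart in $(j(k),k]$, and $\|\Delta_{j(k)}\|\le\gamma$. Therefore
$$\|\Delta_k\|^2\le\gamma^2+\sum_{i=j(k)}^{k-1}\chi_i .$$
Since $j(k)\to\infty$, the sum tends to zero. By (4.9),
$$\limsup_kr(P_k)\le\limsup_k\big(\|\Delta_k\|+r(x_k)\big)\le2\gamma .$$
Let $\gamma\to0$ along a sequence. $\blacksquare$

*Proof of sufficiency in Theorems 4.1 and 4.2.* Statement (iii) is contained in Lemma 4.6.

Since $d_k\to0$, Lemma 4.7 gives $r(X_k)\to0$ and $r(Z_k)\to0$ almost surely. Both sequences are dominated by $C\sup_k\|s_k\|\in L^q$, which proves (i).

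For (ii) we use the separability argument of [10]. Apply Lemma 4.6 to every $p$ in a countable dense subset of $\mathsf S$. Outside one null set, $\|X_k-p\|$ then converges for all $p\in\mathsf S$. By (i) and Lemma 2.1(b), all weak cluster points lie in $\mathsf S$. Opial's lemma gives weak convergence, and the limit is measurable because $\mathsf H$ is separable. $\blacksquare$

### 4.2 Necessity of the conditions

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb B$ for the closed unit disk. The first series is forced by the familiar example of a rotation.

**Lemma 4.8.** Suppose that $\sum_kw_k<\infty$. Take $V(x)=\mathrm i\omega x$, an exact oracle and $X_0=X_1=1/4$. Let $T=0$ or $T=N_{\mathbb B}$. Then $\mathsf S=\{0\}$, and $\inf_k|X_k|>0$ for all small $\omega\in(0,L]$.

*Proof.* For $x\neq0$ the vector $V(x)$ is nonzero and orthogonal to $x$, so $\mathsf S=\{0\}$. The constants below do not depend on $\omega$.

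For $T=0$ we have $Y_k=(1-\mathrm i\omega\lambda_k)Z_k$ and $X_{k+1}=Z_k-g_k$, where $g_k=(\mathrm i\omega\rho_k\lambda_k+\omega^2w_k)Z_k$. Thus
$$\langle g_k,Z_k\rangle=\omega^2w_k|Z_k|^2,\qquad|g_k|^2\le C\omega^2w_k|Z_k|^2 .$$
Lemma 4.4, which is purely algebraic, gives $Q_{k+1}\le(1+Cw_k)Q_k$. Hence $|Z_k|\le C$. By (3.5), $\sum_k(|g_k|^2+|d_k|^2)\le C\omega^2$. By (3.3),
$$\sum_k\big||P_{k+1}|^2-|P_k|^2\big|\le C\sum_k\big(\langle g_k,Z_k\rangle+|g_k|^2+|d_k|^2\big)\le C\omega^2 .$$
So $|X_k|$, $|Z_k|$ and $|Y_k|$ all equal $1/4+O(\omega)$, uniformly in $k$. For small $\omega$ every $Y_k$ lies in $\mathbb B$, so the run is the same for $T=N_{\mathbb B}$. $\blacksquare$

Assumption 3 does not let the oracle depend on the iteration counter. The next lemma shows that one extra coordinate removes this restriction.

**Lemma 4.9 (A clock coordinate).** Consider an instance in $\mathbb R^n$ and a run in which each of $A_1,B_1,A_2,B_2,\dots$ uses its own unbiased oracle. Suppose that all errors have $q$-th moments at most $\sigma^q$.

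Then this run consists of the first $n$ coordinates of a run in $\mathbb R^{n+1}$ with a single oracle obeying the same bound. The new operators are $(x,t)\mapsto(V(x),\omega't)$ for some $\omega'\in(0,L]$, and $(x,t)\mapsto T(x)\times\{0\}$.

*Proof.* Start the new coordinate at $X_0=X_1=1$ and add no noise to it. In that coordinate,
$$Y_k=(1-\omega'\lambda_k)Z_k,\qquad X_{k+1}=Z_k-\omega'\rho_k\lambda_kY_k .$$
By induction, $Z_k$ and $Y_k$ are polynomials in $\omega'$ of exact degrees $2k-2$ and $2k-1$. Hence $Z_1,Y_1,Z_2,Y_2,\dots$ are pairwise distinct for all but countably many $\omega'$.

For such an $\omega'$, the last coordinate of a query identifies the call. Let the new oracle use the corresponding given oracle at these countably many values, and let it be exact elsewhere. $\blacksquare$

**Lemma 4.10 (Escape).** Consider one real coordinate of the process, with $X_0=X_1=1$. Suppose that $X_{k+1}\ge Z_k$ whenever $Z_k\ge1$. Let $(a_k)$ and $(\pi_k)$ be bounded nonnegative deterministic sequences with $\sum_ka_k\pi_k=\infty$. Suppose that for every $M$ there is $\gamma_M>0$ with
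$$\mathbb P_k(X_{k+1}-Z_k\ge\gamma_Ma_k)\ge\gamma_M\pi_k\quad\text{on }\{1\le Z_k\le M\}.$$
Then $X_k\to\infty$ almost surely.

*Proof.* By induction, $1\le X_k\le Z_k\le X_{k+1}$. Consider the bounded variables
$$\gamma_Ma_k\mathbf 1\{X_{k+1}-Z_k\ge\gamma_Ma_k\}\le X_{k+1}-X_k .$$
On the event $\{\sup_kX_k\le M\}$ their sum is finite, while the sum of their conditional means is infinite. By Lemma A.2(b), this event is null for every $M$. $\blacksquare$

*Proof of necessity in Theorems 4.1 and 4.2.* Lemma 4.8 covers the case $\sum_kw_k<\infty$. By Lemma 4.9, it is enough to treat the other series in dimension one, with oracles that depend on the call.

For a batch of size $m$, define *noise of height $a>0$* as follows. Each sample error equals $ma$ or $-ma$ with probability $\pi/2$ each, and is zero otherwise, where
$$\pi:=\min\big\{1/(2m),\ (\sigma/(ma))^q\big\}.$$
This error is centered and has $q$-th moment at most $\sigma^q$. The batch mean equals $a$ with probability at least
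$$\tfrac12m\pi(1-\pi)^{m-1}\ge\tfrac14\min\big\{\tfrac12,\ \sigma^qa^{-q}m^{1-q}\big\}.\tag{4.10}$$
Take $X_0=X_1=1$.

*The second series in (4.1) diverges.* Let $V=0$ and $T=N_{[0,\infty)}$. Let $B_k$ be exact. For $A_k$, use noise of height $2\max\{z,1\}/\lambda_k$ at the query point $z$. Then
$$X_{k+1}=Z_k+\rho_k(\lambda_kU_k-Z_k)_+ .$$
On $\{1\le Z_k\le M\}$, (4.10) gives $\mathbb P_k(\lambda_kU_k=2Z_k)\ge\gamma_M\mu_k$ for some $\gamma_M\in(0,1]$. Lemma 4.10, with $a_k=\rho_k$ and $\pi_k=\mu_k$, shows that $X_k\to\infty$.

*The second series in (4.2) diverges.* Let $T=0$ and $V(x)=L\min\{x,0\}$, and use the same noise. For $Z_k\ge1$,
$$X_{k+1}=Z_k+L\rho_k\lambda_k(\lambda_kU_k-Z_k)_+ .$$
Lemma 4.10 applies with $a_k=L\rho_k\lambda_k$ and $\pi_k=\mu_k$.

*The third series in (4.2) diverges.* Let $V=T=0$. Let $A_k$ be exact, and use noise of height $1/(\rho_k\lambda_k)$ for $B_k$. Then $X_{k+1}-Z_k=-\rho_k\lambda_kW_k$. By (4.10), the independent events $\{|X_{k+1}-Z_k|=1\}$ have probabilities at least a fixed multiple of $\rho_k^q\mu_k$. Almost surely infinitely many of them occur, so $(X_k)$ does not converge. $\blacksquare$

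**Corollary 4.11 (Threshold for the batch sizes).** Fix $L$, $q$, $(\alpha_k)$ and $(m_k)$. Admissible sequences $(\lambda_k)$ and $(\rho_k)$ for which (ii) holds on every instance exist if and only if $\sup_km_k=\infty$.

*Proof.* If $(m_k)$ is bounded, then $w_k\le C\rho_k\mu_k$, so (4.1) is impossible. Otherwise choose $k_1<k_2<\cdots$ with $m_{k_n}\ge2^n$. Set $\lambda_k=1/(2L)$ and $\rho_{k_n}=1/\Gamma$, and let $\rho_k=2^{-k}$ for all other $k$. Then (3.1) and (4.1) hold. $\blacksquare$

### 4.3 Gaussian noise and unique solutions

The examples above use rare large errors and unbounded solution sets. We now remove each of these features in turn.

**Theorem 4.12 (Necessity under additive Gaussian noise).** Let $q=2$, $\mathsf H=\mathbb R^2$ and $\sigma>0$. Consider only the oracle $\hat V(x,\xi)=V(x)+(0,\sigma\xi)$, with $\xi$ standard normal.

(a) Suppose that at least one of the following holds:

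- $\inf_k\lambda_k>0$;
- $\sup_km_k<\infty$;
- $(\lambda_k)$ is nonincreasing and $(m_k)$ is nondecreasing.

If (4.1) fails, there are a solvable instance and starting points for which, almost surely, $(X_k)$ does not converge to a solution.

(b) If (4.2) fails, the same holds for an instance with $T=0$. No further assumption on the sequences is needed.

*Proof.* We denote the two coordinates by $x'$ and $x''$, and put $\tau_k:=m_k^{-1/2}$. Given $\mathcal F_k$, the variable $U_k''$ is centered normal with standard deviation $\sigma\tau_k$.

Suppose first that $\sum_kw_k<\infty$. Use the instance of Lemma 4.8 with $T=0$, now with this oracle. The recursion is linear, so $X_k$ is Gaussian and its mean is the noiseless iterate. Let $\gamma>0$ be a lower bound for $|\mathbb EX_k|$. Since $\sum_kn_k\le C\sum_kw_k<\infty$, Lemma 4.6 applies, because its proof does not use $\sum_kw_k=\infty$. So $|X_k|$ converges almost surely.

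We show that the limit is nonzero almost surely. Condition on all errors except $W_1''$. By linearity, $X_k=a_k+W_1''\,\tilde X_k$, where $(a_k)$ is now fixed and $(\tilde X_k)$ is the noiseless run from $\tilde X_1=0$, $\tilde X_2=-\mathrm i\rho_1\lambda_1$. For this run, Lemma 4.4 again gives $|Z_k|\le C$, so $\sum_k|g_k|^2\le C\omega^2$ and $\sum_k|d_k|^2\le C$. By (3.3) and the Cauchy–Schwarz inequality,
$$\sum_{k\ge2}\big||P_{k+1}|^2-|P_k|^2\big|\le C\sum_{k\ge2}\big(\langle g_k,Z_k\rangle+|g_k||d_k|+|g_k|^2\big)\le C\omega .$$
Since $|P_2|\ge\rho_1\lambda_1$, we get $\tilde X_k\not\to0$ for small $\omega$. Thus $X_k\to0$ for at most one value of $W_1''$, which is a null event. This settles both parts when $\sum_kw_k<\infty$.

From now on take $X_0=X_1=(1,0)$.

(a) Suppose that $\sum_kw_k/m_k=\infty$. Define
$$\varphi(t):=\sup_j\min\{\tau_j,t/\lambda_j\}\quad(t\ge0),\qquad f(y):=\int_0^{|y|}\varphi(t)\,dt .$$
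The function $f$ is convex, nonnegative and $1$-Lipschitz. Each of the three hypotheses gives
$$\varphi(\lambda_k\tau_k)=\tau_k\sup_j\min\{\tau_j/\tau_k,\ \lambda_k/\lambda_j\}\le C\tau_k .$$
Also $\varphi(t)\ge t/\lambda_k$ on $[0,\lambda_k\tau_k]$. Consequently,
$$|y|<\lambda_k\tau_k\ \Rightarrow\ \partial f(y)\subset[-C\tau_k,C\tau_k],\qquad|y|\ge\lambda_k\tau_k\ \Rightarrow\ f(y)\ge\tfrac12\lambda_k\tau_k^2.\tag{4.11}$$

Let $V=0$. Let $T$ be the operator associated with the Lagrangian $xf(y)$, where $x\ge0$:
$$T(x,y):=\big(-f(y)+N_{[0,\infty)}(x)\big)\times x\,\partial f(y).$$
The operator associated with a closed proper saddle function is maximally monotone [22]. Its zeros here include $(1,0)$. For $Z_k'\ge1$, the resolvent equation gives
$$Y_k'=Z_k'+\lambda_kf(Y_k''),\qquad Z_k''-\lambda_kU_k''\in Y_k''+\lambda_kY_k'\,\partial f(Y_k'').$$
Hence $X_{k+1}'=Z_k'+\rho_k\lambda_kf(Y_k'')$.

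Suppose that $1\le Z_k'\le M$. If $|Y_k''|<\lambda_k\tau_k$, then (4.11) gives
$$|Z_k''-\lambda_kU_k''|\le C_M\lambda_k\tau_k$$
for a constant $C_M$. Whatever the value of $Z_k''$, this inequality fails with conditional probability at least $\mathbb P(|\sigma\xi|>C_M)>0$. When it fails, (4.11) gives $X_{k+1}'-Z_k'\ge w_k/(2m_k)$. Lemma 4.10, with $a_k=w_k/m_k$ and $\pi_k=1$, shows that $X_k'\to\infty$.

(b) Suppose that $\sum_k\rho_k\lambda_k^3/m_k=\infty$. Take $V(x)=L\big(\Pi_{\mathbb B}(x)-(1,0)\big)$, where $\Pi_{\mathbb B}$ is the projection. This operator is monotone and $L$-Lipschitz, and it vanishes at $(1,0)$.

If $1\le Z_k'\le M$, then $1\le Y_k'\le M+2L\lambda_k$. Hence, for some $\gamma_M>0$,
$$X_{k+1}'-Z_k'=L\rho_k\lambda_k\big(1-Y_k'/\|Y_k\|\big)\ge\gamma_M\rho_k\lambda_k\min\{|Y_k''|^2,1\}.$$
Moreover $\mathbb P_k(|Y_k''|\ge\lambda_k\tau_k)\ge\mathbb P(|\sigma\xi|\ge1)$. Lemma 4.10 applies with $a_k=\rho_k\lambda_k^3/m_k$ and $\pi_k=1$.

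Finally, suppose that $\sum_k\rho_k^2\lambda_k^2/m_k=\infty$, and take $V=0$. By (3.3), $P_k''$ is a sum of independent centered normal variables with divergent total variance. Almost surely $(P_k)$ does not converge, and then neither does $(X_k)$. $\blacksquare$

**Theorem 4.13 (Bounded batches and a unique solution).** Suppose that $m_k\le\bar m$ for all $k$, and let $\sigma>0$. There is a variational inequality in $\mathbb R^3$, with linear $V$, a unique solution and oracle variance at most $\sigma^2$, on which $\limsup_kr(X_k)>0$ almost surely for suitable starting points.

*Proof.* By Lemma 4.9 we may work in $\mathbb C$ with oracles that depend on the call. Take $T=N_{\mathbb B}$ and $V(x)=\mathrm i\omega x$, where $0<\omega\le\min\{L,1/\sup_k\lambda_k\}$. Since $J_F$ maps into $\mathbb B$ and $\mathsf S=\{0\}$, the limit $r(X_k)\to0$ would imply $X_k\to0$. By Lemma 4.8 we may assume that $\sum_kw_k=\infty$. All constants below are independent of $\omega$.

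*The oracle.* Put $h_k=c_k\rho_k\lambda_k$ and $e_k:=\exp(-\mathrm i\omega\sum_{j<k}h_j)$. Let $B_k$ be exact. Each sample in $A_k$ has error $(m_k/\lambda_k)\chi e_{k+1}$, where
$$\mathbb P(\chi=3)=\gamma\lambda_k^2,\qquad\mathbb P\big(\chi=-1/(2\bar m)\big)=6\bar m\gamma\lambda_k^2,$$
and $\chi=0$ otherwise. For a small fixed $\gamma>0$, this is a centered error of variance at most $\sigma^2$.

Write $\lambda_kU_k=t_ke_{k+1}$. Let $I_k=1$ if some sample of the batch has $\chi=3$, and $I_k=0$ otherwise. Then $|t_k|\le1/2$ if $I_k=0$, and $5/2\le t_k\le3\bar m$ if $I_k=1$. The $I_k$ are independent and $\mathbb EI_k\ge\gamma\lambda_k^2$. By Lemma A.2(c),
$$\liminf_K\frac{\sum_{k\le K}\rho_kI_k}{\sum_{k\le K}w_k}\ge\gamma\quad\text{almost surely}.\tag{4.12}$$

*The drift.* Consider a path on which $X_k\to0$. Take $k$ so large that $|Z_k|,|P_k|\le1/8$. With $S_k:=(1-\mathrm i\omega\lambda_k)Z_k-t_ke_{k+1}$, we have
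$$Y_k=\Pi_{\mathbb B}(S_k),\qquad X_{k+1}-Z_k=\rho_k(Y_k-S_k)-\mathrm i\omega\rho_k\lambda_kY_k .$$
If $I_k=0$, then $Y_k=S_k$ and $|\langle\mathrm i(Y_k-Z_k),e_{k+1}\rangle|\le C\lambda_k$. If $I_k=1$, then $\langle Y_k-S_k,e_{k+1}\rangle\ge1$ and $|Y_k-Z_k|\le2$. In both cases,
$$
\begin{aligned}
\langle X_{k+1}-Z_k+\mathrm i\omega\rho_k\lambda_kZ_k,\ e_{k+1}\rangle&\ge\rho_kI_k-C\omega(w_k+\rho_kI_k),\\
|X_{k+1}-Z_k|^2&\le C(w_k+\rho_kI_k).
\end{aligned}\tag{4.13}
$$
By (3.3) and $h_k^2\le Cw_k$,
$$\big|P_k-\mathrm i\omega h_kZ_k-\exp(-\mathrm i\omega h_k)P_k\big|\le C\omega(w_k+|d_k|^2).$$
Combining this with (3.3) and the first line of (4.13) gives
$$\langle P_{k+1},e_{k+1}\rangle-\langle P_k,e_k\rangle\ge\rho_kI_k-C\omega\big(w_k+\rho_kI_k+|d_k|^2\big).$$

Sum over $k$, and bound $\sum_k|d_k|^2$ by (3.5) and the second line of (4.13). It follows that
$$(1-C\omega)\sum_{k\le K}\rho_kI_k-C\omega\sum_{k\le K}w_k$$
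is bounded above in $K$. For small $\omega$ this contradicts (4.12). Hence $\mathbb P(X_k\to0)=0$. $\blacksquare$

## 5 Applications

### 5.1 Explicit schedules

The table lists schedules for which (i)–(iii) hold. The formulas are meant for $k\ge3$, and the inertia is any sequence in $[0,\bar\alpha]$. Each row is checked by substitution into (3.1) and into (4.1) or (4.2).

| $T$ | $\lambda_k$ | $\rho_k$ | $m_k$ | Moment order | Uses $L$ |
|---|---|---|---|---|---|
| any | $\lambda<1/L$ | $1/\Gamma$ | $\sum_km_k^{1-q}<\infty$ | given $q$ | yes |
| any | $\lambda<1/L$ | $1/(k\log k)$ | $\lceil(\log\log k)^2\rceil$ | $q=2$ | yes |
| any | $k^{-1/2}$ | $\rho<2/\Gamma$ | $\lceil\log^2k\rceil$ | $q=2$ | no |
| any | $(\log k)^{-1/2}$ | $1/k$ | $\lceil k^a\rceil$, any $a>0$ | every $q\in(1,2]$ | no |
| $0$ | $1/\log k$ | $(\log k)/k$ | $1$ | every $q\in(1,2]$ | no |

The fourth row solves Example 1.1 without any knowledge of the Lipschitz constant or of the tails.

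### 5.2 Hölder continuous operators

Vanishing steps also allow us to weaken the Lipschitz assumption.

**Corollary 5.1.** Let $T$ be maximally monotone. Let $V$ be monotone, with
$$\|V(x)-V(y)\|\le L\big(\|x-y\|+\|x-y\|^\nu\big)$$
for some $\nu\in(0,1)$. Let Assumptions 1 and 3 hold with $q=2$. Suppose that $\alpha_k\in[0,\bar\alpha]$, $\lambda_k\to0$ and $\limsup_k\Gamma\rho_k<2$. If (4.1) holds and $\sum_k\rho_k\lambda_k^{2/(1-\nu)}<\infty$, then (i)–(iii) hold. In particular, the third schedule in the table works for all $L$ and $\nu$.

*Proof.* The operator $F$ is still maximally monotone, and $V$ has linear growth. Choose $\kappa\in(0,1)$ with $\limsup_k\Gamma\rho_k(1+\kappa)<2$. By Young's inequality, for large $k$,
$$\lambda_k\|V(x)-V(y)\|\le\kappa\|x-y\|+t_k,\qquad t_k:=C\lambda_k^{1/(1-\nu)} .$$
So Lemma 3.1 remains valid, and $\lambda_k\|\mathcal G_k(a)-\mathcal G_k(0)\|\le2\|\lambda_ka\|+t_k$.

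Repeat the proof of Lemma 4.3 with $\tilde U=U_k$, so that $b_k=0$. Let $\varepsilon_k$ be the product of the conditional standard deviations of $\tilde Y$ and $\tilde G$. Set $\kappa_k=\kappa$ and $\delta_k=(\mathbb E_k\|\lambda_kU_k\|^2)^{1/2}+t_k$. Then
$$\lambda_k\varepsilon_k+\delta_k^2+\rho_k^{-2}\,\mathbb E_k\|\zeta_k\|^2\le C(\mu_k+t_k^2)R_k^2 .$$
Thus (4.3)–(4.5) hold for large $k$, with the summable sequence $n_k=\rho_k(\mu_k+t_k^2)$, and (3.1) holds for the new $\kappa_k$. The rest of Section 4.1 does not use Lipschitz continuity of $V$. $\blacksquare$

## 6 Conclusion

Within the stability region (3.1), two series decide whether RISFBF converges on all monotone inclusions, and three series decide whether it converges on all monotone equations. The difference comes from the covariance between the trial point and the operator value produced there. A nonsmooth resolvent can make this covariance larger by a factor of order $1/\lambda_k$. As a result, inclusions need unbounded batches, while equations do not.

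Two questions remain. First, our results are asymptotic, and we do not know the best last-iterate rate among the schedules allowed by (4.1). Second, for additive Gaussian noise and general $T$, we proved necessity only under one of the hypotheses of Theorem 4.12(a). Very irregular schedules might admit a weaker condition in that special case.

## A Technical facts

**Lemma A.1.** Let $q\in(1,2]$. The following hold in a separable Hilbert space.

(a) For all $s$ and $z$, with the middle term read as zero when $s=0$,
$$\|s+z\|^q\le\|s\|^q+q\|s\|^{q-2}\langle s,z\rangle+6\|z\|^q .$$

(b) Martingale differences satisfy the von Bahr–Esseen type bound $\mathbb E\|\sum_{k\le K}\zeta_k\|^q\le6\sum_{k\le K}\mathbb E\|\zeta_k\|^q$.

(c) Let $\zeta_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E_k\zeta_k=0$ and $\sum_k\mathbb E\|\zeta_k\|^q<\infty$. Let $a_k$ be $\mathcal F_k$-measurable, with $\sup_k\|a_k\|<\infty$ almost surely. Then $\sum_k\langle a_k,\zeta_k\rangle$ converges almost surely.

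*Proof.* (a) If $\|z\|<\|s\|$, use concavity of $t\mapsto t^{q/2}$ at $t=\|s\|^2$, together with $\|s\|^{q-2}\|z\|^2\le\|z\|^q$. Otherwise the left side is at most $4\|z\|^q$, and the middle term is at least $-2\|z\|^q$.

(b) This follows from (a) by induction on $K$.

(c) Replace $a_k$ by $a_k\mathbf 1\{\|a_k\|\le M\}$. By (b), the resulting martingale is bounded in $L^q$, so it converges almost surely. Now let $M\to\infty$. $\blacksquare$

The next three facts are classical; see, e.g., [13].

**Lemma A.2.** Let $D_k$ be real and $\mathcal F_{k+1}$-measurable.

(a) (Davis.) If the $D_k$ are martingale differences, then $\mathbb E\max_{n\le K}|\sum_{k\le n}D_k|\le C\,\mathbb E(\sum_{k\le K}D_k^2)^{1/2}$ with a universal constant $C$.

(b) (Conditional Borel–Cantelli.) If $0\le D_k\le C$, then $\sum_kD_k=\infty$ almost surely on the event $\{\sum_k\mathbb E_kD_k=\infty\}$.

(c) If the $D_k$ are independent, $0\le D_k\le C$ and $\sum_k\mathbb ED_k=\infty$, then $\sum_{k\le K}D_k\big/\sum_{k\le K}\mathbb ED_k\to1$ almost surely.
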